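# The Sample Complexity of Equivalence Search in the Presence of Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exponent of the number of samples needed to learn the Markov equivalence class of a sparse Gaussian maximal ancestral graph with random parameters. We assume bounded degree, bounded conditioning, and directed and undirected edge weights bounded away from zero. For $n$ variables, order $n^2$ samples are necessary and $n^{2+\varepsilon}$ suffice, whatever the degree bound. Latent confounders and selection bias are allowed, and strong faithfulness is not assumed. Given the sample covariance, our algorithm takes $O(n^2)$ operations. On models in the same class, FCI can require exponentially precise partial correlations.

## 1 INTRODUCTION

When variables may be hidden or subject to selection, the usual target of causal discovery is the Markov equivalence class (MEC) of a maximal ancestral graph (MAG). FCI reconstructs it from independence tests [Spirtes et al., 2000, Zhang, 2008]. Greedy PAG Search (GPS) [Claassen and Bucur, 2022] instead optimizes a Gaussian score over equivalence classes, following Chickering [2002]. Such methods are commonly compared on sparse graphs with randomly drawn parameters. In the experiments of Claassen and Bucur, the best of them recover about half of the edge marks. This raises a basic question: how much data does the problem itself require, and can an efficient algorithm manage with that amount?

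High-dimensional guarantees for PC and FCI assume *strong faithfulness*, a lower bound on the nonzero partial correlations that are tested [Kalisch and Bühlmann, 2007, Colombo et al., 2012]. Random parameters often violate it [Uhler et al., 2013]. Confounding adds a second difficulty: separating sets can be arbitrarily large, even at bounded degree. FCI+ finds them with polynomially many tests, but its guarantee is for an independence oracle [Claassen et al., 2013]. Chen et al. [2021] use small approximate separators, under additional assumptions on the graph and the distribution.

**Towards the optimal learning curve**

The closest earlier work is by Lin et al. [2014]. They showed that, for a fixed directed acyclic graph (DAG) with random weights, the probability of a nearly vanishing partial correlation is governed by a real log canonical threshold. They computed it for several graph families, and Draisma [2019] settled the case of complete DAGs. We adopt their viewpoint, but need bounds that are uniform over graphs of every size.

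Our main result is that the best achievable expected number of skeleton errors from $N$ samples is $n/\sqrt N$, up to logarithms and a factor $N^{\varepsilon}$. The entire MEC becomes learnable at $N=n^{2+o(1)}$. To our knowledge this exponent was not known even for DAGs.

The starting point is the 'triples with order' representation of Claassen and Bucur. Each of its entries can be decided by ruling out one short collider path, so only $O(n)$ coincidences have to be avoided. We rule out such a path by fitting a small graph around its endpoints. The main work is to show that a false fit to precision $\lambda$ has probability almost as small as $\lambda$.

Section 2 fixes the model. Section 3 reduces the MEC to statements about collider paths, and section 4 shows how to certify these from data. Section 5 gives the algorithm and section 6 the lower bounds. Proofs are in Appendix B.

## 2 NOTATION AND TERMINOLOGY

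A mixed graph has directed ($\to$), bi-directed ($\leftrightarrow$) and undirected ($-$) edges. It is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint, and no endpoint of an undirected edge carries an arrowhead. An interior node of a path is a *collider* if both its edges on the path have an arrowhead at it. A *collider path* has only colliders in its interior, so a single edge is a collider path. An ancestral graph is a MAG iff no two nonadjacent nodes $x,y$ are joined by a collider path whose interior consists of ancestors of $x$ or $y$ [Richardson and Spirtes, 2002].

Throughout, $\mathcal G$ is a MAG on a set $V$ of $n\ge2$ nodes, with maximum degree at most $d$. Distances refer to its skeleton. A collider path is *short* if it has at most $d$ interior nodes. We write $U$ for the endpoints of undirected edges, $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{bd}(v)$ for its parents and undirected neighbours.

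In the Gaussian model of $\mathcal G$, $X_U\sim\mathcal N(0,\Lambda^{-1})$, and $X_v=\sum_uB_{vu}X_u+\epsilon_v$ for $v\notin U$, where $\epsilon\sim\mathcal N(0,\Omega)$ is independent of $X_U$. Hence

$$\Sigma=T\,\mathrm{diag}(\Lambda^{-1},\Omega)\,T^{\mathsf T},\qquad T=(I-B)^{-1}.$$

The parameter vector $\theta$ consists of the diagonals of $\Omega$ and $\Lambda$, and one entry of $B$, $\Omega$ or $\Lambda$ for each directed, bi-directed or undirected edge. All other entries are zero. Matrix norms are operator norms, and $|B|$ is the entrywise absolute value.

**Definition 1** *Fix $d,\kappa,\phi\ge1$ and $\beta>0$. A model is* regular *if its parameters are independent, each has density at most $\phi$, and throughout their support:*

1. *the eigenvalues of $\Omega$ and $\Lambda$ lie in $[1/\kappa,\kappa]$, and $\|(I-|B|)^{-1}\|\le\kappa$;*
2. *the parameter of each directed or undirected edge has absolute value at least $\beta$.*

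This is a bounded-density model in the style of smoothed analysis [Spielman and Teng, 2004, Beier and Vöcking, 2004]. The graph and the densities are arbitrary and unknown. The learner knows the four constants and receives $N$ independent samples for one draw of $\theta$. Probabilities refer to both $\theta$ and the samples.

The letters $C,c$ denote positive constants that depend only on $d,\kappa,\phi,\beta$ and the exponents under discussion. Constants $C_k$ may also depend on a depth $k$, introduced in section 4. In a regular model all parameters are bounded by $\kappa$, and the eigenvalues of $\Sigma$ lie in $[1/C,C]$.

Let $\hat\Sigma$ be the sample covariance. By Gaussian concentration, for a suitable $C$ the event

$$\mathcal E:\quad\max_{u,v}|\hat\Sigma_{uv}-\Sigma_{uv}|\le\delta_N:=C\sqrt{\log(nN)/N}$$

has probability at least $1-1/(n^2N)$. Here and below we assume $N\ge C_k\log n$, with $C_k$ large enough to make $\delta_N$ as small as required.

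Finally, $r(v|P)$ is the residual of the linear regression of $X_v$ on $X_P$. We use two standard properties of the model [Richardson and Spirtes, 2002]:

- For $v\notin U$, $r(v|\mathrm{bd}(v))=\epsilon_v$. It is uncorrelated with $X_U$ and with all proper ancestors of $v$.
- For $v\in U$, $r(v|\mathrm{bd}(v))=(\Lambda X_U)_v/\Lambda_{vv}$. It is uncorrelated with $X_{U\setminus\{v\}}$.

## 3 READING THE MEC FROM COLLIDER PATHS

### 3.1 TRIPLES WITH ORDER

We recall the representation of Claassen and Bucur [2022], omitting the numerical order of a triple. A triple is a path on three nodes, identified with its reversal. It is *unshielded* if its endpoints are nonadjacent.

**Definition 2** *The MEC $\mathcal M(\mathcal G)=\langle\mathcal S,\mathfrak C,\mathfrak D\rangle$ consists of the skeleton $\mathcal S$ and the smallest lists $\mathfrak C$ of colliders and $\mathfrak D$ of noncolliders such that:*

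- *every unshielded triple is listed;*
- *if $\langle q,a,b\rangle\in\mathfrak C$, $\langle q,a,c\rangle\in\mathfrak D$, and $b,c$ are adjacent, then $\langle a,b,c\rangle$ is listed.*

By their Corollary 3, two MAGs are Markov equivalent iff their MECs coincide. Their MEC-to-PAG procedure gives the completed partial ancestral graph without further use of data.

### 3.2 FROM TABLE TO MEC

Minimal collider paths are known to determine Markov equivalence [Zhao et al., 2005]. The recursion in Definition 2 lets us work with quite limited information about short ones.

**Definition 3** *A* table *lists subsets of $V\setminus\{x,y\}$ for each pair $\{x,y\}$. A set is* covered *for this pair if it is contained in a listed set. The table is* correct *at $\{x,y\}$ if:*

*(a) when $x,y$ are nonadjacent, $\mathrm{bd}(x)\cup\mathrm{bd}(y)$ is covered;*

*(b) no short collider path between $x$ and $y$ has a covered interior.*

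Listed sets need not separate $x$ and $y$. In Algorithm 1, entries of $\mathfrak C$ are read in either direction, and entries of $\mathfrak D$ in the direction stored.

**Algorithm 1** Table-to-MEC

```
Input: table            Output: MEC ⟨S, C, D⟩
S ← pairs for which no set is listed
for all unshielded ⟨x,b,y⟩ in S, in both directions do
    if {b} is covered for {x,y} then add ⟨x,b,y⟩ to D, label (x,{b})
    else add ⟨x,b,y⟩ to C
while ⟨q,a,b⟩ ∈ C and ⟨q,a,c⟩ ∈ D with label (x,A) exist
      such that b,c are adjacent and ⟨a,b,c⟩ is unprocessed do
    if A∪{b} is covered for {x,c} then add ⟨a,b,c⟩ to D, label (x,A∪{b})
    else add ⟨a,b,c⟩ to C
return S, C, D
```

**Lemma 1** *If the table is correct at a pair, Algorithm 1 decides its adjacency correctly. If the table is correct at all pairs, the output is $\mathcal M(\mathcal G)$.*

## 4 CERTIFYING A MISSING EDGE

### 4.1 CANDIDATE SETS

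Join $u$ and $v$ in an auxiliary graph if $|\hat\Sigma_{uv}|\ge\tau$. A *candidate set* for $v$ is a set of at most $d$ other nodes, each within $d$ steps of $v$ in this graph.

**Lemma 2** *There are constants $\tau,R>0$ such that on $\mathcal E$, for every $v$, the set $\mathrm{bd}(v)$ is a candidate and all candidate sets lie within distance $R$ of $v$ in $\mathcal G$.*

### 4.2 CERTIFICATES

We want statistics that involve boundedly many variables and vanish exactly at a missing edge. Partial correlations do not suffice, because separating sets can be large. We therefore also propose $k$ generations of ancestors for the pair, and check that their residuals split into two uncorrelated groups.

**Definition 4** *Fix a depth $k$ and a tolerance $\lambda$. In a certificate for $\{x,y\}$, each $P_v$ is a candidate set for $v$ containing neither $x$ nor $y$.*

*A* plain certificate *consists of $P_x$ and $P_y$. With $W=\{x,y\}\cup P_x\cup P_y$, it is accepted if $|(\hat\Sigma_{WW}^{-1})_{xy}|\le\lambda$.*

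*A* layered certificate *starts from $Y_0=\{x,y\}$. For $l=0,\dots,k-1$ it chooses $P_v$ for each $v\in Y_l$, and $Y_{l+1}$ consists of the members of these sets not in an earlier layer. The arcs $u\to v$ for $u\in P_v$ must form an acyclic graph. It also partitions $Y_0\cup\dots\cup Y_{k-1}$ into $D_x\ni x$ and $D_y\ni y$. It is accepted if, computing from $\hat\Sigma$:*

1. *$|\mathrm{Cov}(r(u|P_u),r(v|P_v))|\le\lambda$ for all $u\in D_x$ and $v\in D_y$;*
2. *the matrix $H$ of coefficients of these regressions satisfies $\|(I-|H|)^{-1}\|\le2\kappa$.*

*The* base *of either kind of certificate is $P_x\cup P_y$.*

Here $H$ is indexed by $Y_0\cup\dots\cup Y_k$, with zero rows on $Y_k$. A certificate is rejected if a required inverse does not exist. We take $\lambda=C_k\delta_N$, with $C_k$ sufficiently large.

**Lemma 3** *On $\mathcal E$, every nonadjacent pair has an accepted certificate with base $\mathrm{bd}(x)\cup\mathrm{bd}(y)$.*

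### 4.3 FALSE CERTIFICATES ARE RARE

Let $\pi$ be a short collider path between $x$ and $y$. Let $u_1,\dots,u_p$ be its nodes that carry an arrowhead on $\pi$, in order. The *active parameters* of $\pi$ are:

- (i) the parameters of all edges with a tail at $x$ or at $y$;
- (ii) the variances $\Omega_{u_iu_i}$;
- (iii) the covariances $\Omega_{u_iu_{i+1}}$.

Their number is $m\le4d+4$. For $\theta^*$ in the support, let $\mathbb D$ be the complex polydisc in which each active parameter moves less than $r$ from its value in $\theta^*$. The other parameters stay fixed.

The first step shows that these few parameters keep a partial correlation away from zero, however large the conditioning set.

**Lemma 4** *Let $W$ contain the nodes of $\pi$, and put $h_W=(\Sigma_{WW}^{-1})_{xy}$. For $r\le c$, the function $h_W$ is holomorphic and bounded by $C$ on $\mathbb D$, and for each $0<s<1$,*

$$\int_{\mathbb D}|h_W|^{-2s}\le C.$$

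*The constants do not depend on $\mathcal G$, $W$ or $\theta^*$.*

An accepted layered certificate does not force $h_W$ to be of order $\lambda$. It forces this for $h_W+\psi$, where the correction $\psi$ comes from a distant layer. A constant depth makes $\psi$ a small constant, which is still far larger than $\lambda$. The next lemma shows that such a correction barely affects the exponent. This step is the reason for working with complex parameters.

**Lemma 5** *Fix $m$, $A$ and $0<s<s'<1$. There is $\eta\in(0,1)$ such that for every $D\ge1$ there is $C_D$ with the following property. Let $h,\psi$ be holomorphic on the unit polydisc of $\mathbb C^m$, with*

$$|h|\le A,\qquad\int|h|^{-2s'}\le A,\qquad|\psi|\le\eta.$$

*Suppose $h+\psi=f/g$ for real polynomials of degree at most $D$, with $1/D\le|g|\le D$ on the polydisc. Then for all $\lambda>0$,*

$$\mathrm{vol}\{t\in[-\tfrac12,\tfrac12]^m:|h(t)+\psi(t)|\le\lambda\}\le C_D\lambda^s.$$

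Note that $\eta$ does not depend on $D$. We can therefore choose the depth after $\eta$, although the degree of $\psi$ grows with the depth. Together the two lemmas give the central estimate.

**Lemma 6** *For every $0<s<1$ there is a constant depth $k$ with the following property. For each short collider path $\pi$, the probability that $\mathcal E$ holds and an accepted certificate for its endpoints has a base containing its interior is at most $C_k\lambda^s$.*

## 5 CERTIFIED TRIPLE SEARCH

The full procedure lists the bases of the accepted certificates and passes them to Algorithm 1.

**Algorithm 2** Certified Triple Search

```
Input: sample covariance, bounds d and κ, constants τ and k, tolerance λ
Output: MEC
compute the candidate sets of every node
for all pairs {x,y} do
    list the bases of all accepted certificates for {x,y}
return Table-to-MEC(table)
```

**Theorem 1** *For all $d,\kappa,\phi,\beta$ and $0<\varepsilon<1/2$, the constants of Algorithm 2 can be chosen so that the following holds. In every regular model with $N\ge C\log n$, both the expected number of skeleton errors and the probability that the output differs from $\mathcal M(\mathcal G)$ are at most*

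$$C\,n\left(\frac{\log(nN)}{N}\right)^{1/2-\varepsilon}.$$

*On $\mathcal E$, the algorithm takes $O(n^2)$ arithmetic operations given $\hat\Sigma$.*

In particular, for any $\varepsilon>0$, the complete equivalence class is recovered with probability at least $1-\delta$ from $C(n/\delta)^{2+\varepsilon}$ samples. Neither the sample exponent nor the time exponent depends on $d$.

## 6 OPTIMALITY

### 6.1 A MATCHING LOWER BOUND

The exponents in Theorem 1 cannot be improved by any method, including exhaustive score-based search.

**Theorem 2** *There are absolute constants $\kappa,\phi,\beta,c$ and, for each $n\ge3$, a family of regular DAG models with $d=2$, with the following property. For every $N$ and every estimator:*

- *some model in the family gives at least $cn/\sqrt N$ skeleton errors in expectation;*
- *some model in the family gives the correct skeleton with probability at most $\exp(-cn/\sqrt N)$.*

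All edges in this family are strong. The errors come from near-cancellation between a direct and an indirect effect.

### 6.2 COMPARISON WITH FCI

FCI removes an edge as soon as some subset of a set called Possible-D-SEP appears to separate its endpoints. By Lemma 4, any one subset is unlikely to do so falsely. Among exponentially many subsets, however, a false separator can be certain to occur.

**Proposition 7** *For fixed $d,\kappa,\phi,\beta$, suitably chosen, there are arbitrarily large regular models with the following property. FCI, run on the exact partial correlations with any threshold of at least $Ce^{-cn}$, returns the wrong skeleton with probability one.*

## 7 CONCLUSION

We have shown that the sample exponent for learning the equivalence class of a regular Gaussian MAG model is two, and that an efficient algorithm attains it. The lower bound already holds for DAGs, so latent confounders and selection bias do not change the exponent.

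The result concerns rates. The depth $k$ comes from a compactness argument, and we have no explicit bound on it. We also do not know whether the factor $n^\varepsilon$ or condition 2 of Definition 1 can be removed, or whether a greedy method such as GPS can attain the same rate.

## References

R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69(3), 2004.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

W. Chen, M. Drton, and A. Shojaie. Causal structural learning via local graphs. arXiv:2107.03597, 2021.

D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3, 2002.

T. Claassen and I. G. Bucur. Greedy equivalence search in the presence of latent confounders. In *UAI*, 2022.

T. Claassen, J. M. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. In *UAI*, 2013.

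D. Colombo, M. H. Maathuis, M. Kalisch, and T. S. Richardson. Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics*, 40(1), 2012.

J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 1973.

J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Annales Scientifiques de l'École Normale Supérieure*, 34(4), 2001.

J. Draisma. Partial correlation hypersurfaces in Gaussian graphical models. *Algebraic Combinatorics*, 2(3), 2019.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8, 2007.

S. Lin, C. Uhler, B. Sturmfels, and P. Bühlmann. Hypersurfaces and their singularities in partial correlation testing. *Foundations of Computational Mathematics*, 14, 2014.

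T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4), 2002.

M. Saito. On real log canonical thresholds. arXiv:0707.2308, 2007.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 51(3), 2004.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2), 2013.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

H. Zhao, Z. Zheng, and B. Liu. On the Markov equivalence of maximal ancestral graphs. *Science in China Series A*, 48(4), 2005.

## A TOOLS

We use three known results.

**(T1) Semicontinuity** [Demailly and Kollár, 2001, Theorem 0.2]. Let holomorphic functions $f_i$ converge locally uniformly to $f$ on an open set containing a compact set $Q$. If $|f|^{-2s'}$ is integrable near $Q$ and $0<s<s'$, then $|f_i|^{-2s}\to|f|^{-2s}$ in $L^1$ on a neighbourhood of $Q$.

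**(T2) Real and complex thresholds** [Saito, 2007]. If $f$ is real analytic and $|f|^{-2s}$ is integrable on a complex neighbourhood of a real point, then $|f|^{-s}$ is integrable on a real neighbourhood. Indeed, in a resolution of singularities defined over $\mathbb R$, the first condition imposes an inequality for each divisor. The second imposes the same inequality only for divisors with real points.

**(T3) Semialgebraic sets** [Bochnak et al., 1998]. First-order definitions preserve semialgebraicity. The members of a semialgebraic family of subsets of $\mathbb R$ have boundedly many components. If $z$ is in the closure of a semialgebraic set, there is a real analytic curve through $z$ at $u=0$ that lies in the set for small $u>0$.

We also use the conjugation argument of Combes and Thomas [1973]. Fix a node $x$ and $\rho\ge0$. For a matrix $Z$ indexed by nodes, put

$$Z^\gamma=EZE^{-1},\qquad E=\mathrm{diag}\big(e^{\gamma\min(\mathrm{dist}(x,v),\rho)}\big).$$

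Call $Z$ *local* if $\|Z\|\le C$ and $\|Z^\gamma-Z\|\le C\gamma$ for $0\le\gamma\le c$, uniformly in $x$ and $\rho$.

A matrix with bounded entries that vanish beyond a bounded distance is local, since the degree is bounded. Products and principal submatrices of local matrices are local. So are inverses of bounded norm, by the Neumann series. In particular $\Sigma$ is local. As $EZe_x=Z^\gamma e_x$, a local matrix satisfies

$$\big\|(Z_{vx})_{v:\,\mathrm{dist}(x,v)\ge\rho}\big\|_2\le Ce^{-c\rho}.\tag{1}$$

## B PROOFS

**Proof of Lemma 1.** The empty set is covered for a nonadjacent pair by (a), and is not covered for an adjacent pair by (b). This proves the first claim.

Now let the table be correct everywhere, and let $\langle x,b,y\rangle$ be unshielded. If it is a collider, $\{b\}$ is not covered. Otherwise $b\in\mathrm{bd}(x)\cup\mathrm{bd}(y)$, so $\{b\}$ is covered.

For the loop we maintain an invariant. If $\langle q,a,c\rangle\in\mathfrak D$ has label $(x,A)$, then:

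- $x$ and $c$ are distinct and nonadjacent, $a\in A$, and $A\setminus\{a\}\subseteq\mathrm{pa}(c)$;
- some walk from $x$ to $a$ ends with the edge from $q$, and its interior nodes are colliders that belong to $A$.

This holds for unshielded triples. Suppose also $\langle q,a,b\rangle\in\mathfrak C$. The edge from $q$ has an arrowhead at $a$, so the noncollider $\langle q,a,c\rangle$ forces $a\to c$. Thus $A\subseteq\mathrm{pa}(c)$, and the walk extends to $b$.

If $\langle a,b,c\rangle$ is a collider, the walk extends to a collider walk from $x$ to $c$. Removing loops leaves a collider path with interior in $A\cup\{b\}$. These nodes are all adjacent to $c$, so the path is short and $A\cup\{b\}$ is not covered.

If it is a noncollider, then $b\to c$. Indeed, the edge cannot be undirected, and an arrowhead at $b$ on it would force $b\to a\to c$, contradicting ancestrality. Hence $A\cup\{b\}\subseteq\mathrm{pa}(c)$ is covered, and the new label satisfies the invariant.

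Finally, $b\to c$ means that the reversed triple $\langle c,b,a\rangle$ can never be the noncollider premise in Definition 2. So the algorithm generates exactly the triples of that definition. ■

**Proof of Lemma 2.** Let $a$ be the coefficient vector of $r(v|\mathrm{bd}(v))$. Then $\|a\|\le C$, and for $u\in\mathrm{bd}(v)$ we have $|a_u|\ge\beta/\kappa$ and $(\Sigma a)_u=0$. Split $\{v\}\cup\mathrm{bd}(v)$ into $P\ni v$ and $Q\ne\emptyset$. Then

$$a_Q=-\Sigma_{QQ}^{-1}\Sigma_{QP}a_P,$$

so some entry of $\Sigma_{QP}$ has absolute value at least a constant $2\tau$. On $\mathcal E$ the set $\{v\}\cup\mathrm{bd}(v)$ is therefore connected in the auxiliary graph, which proves the first claim.

Conversely, each auxiliary edge has $|\Sigma_{uv}|\ge\tau/2$. By (1), its endpoints are at bounded distance in $\mathcal G$. ■

**Proof of Lemma 3.** Suppose first that one of $x,y$ lies in $U$, or that one is an ancestor of the other. Name them so that either both lie in $U$, or $y\notin U$ and $x$ is in $U$ or an ancestor of $y$. Take $P_x=\mathrm{bd}(x)$ and $P_y=\mathrm{bd}(y)$. The residual $r(y|P_y)$ is uncorrelated with every variable in $W\setminus\{y\}$. So the regression of $X_y$ on these variables has coefficient zero at $x$, which gives $(\Sigma_{WW}^{-1})_{xy}=0$.

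Otherwise take the layered certificate with $P_v=\mathrm{pa}(v)$. These sets avoid $x$ and $y$. Let $D_x$ consist of $x$ and the nodes joined to it by a bi-directed path inside $Y_0\cup\dots\cup Y_{k-1}$. All nodes in the layers are ancestors of $x$ or $y$, so maximality gives $y\notin D_x$. The residuals are $\epsilon_v$ for $v\notin U$ and $X_v$ for $v\in U$. Their covariances between $D_x$ and its complement $D_y$ therefore vanish. Moreover $|H|\le|B|$ entrywise, so $\|(I-|H|)^{-1}\|\le\kappa$.

A certificate has at most $2(d+1)^k$ nodes, and the principal submatrices of $\Sigma$ are well conditioned. Passing from $\Sigma$ to $\hat\Sigma$ thus changes these statistics and $H$ by at most $C_k\delta_N$, and the certificate is accepted. ■

**Proof of Lemma 4.** *Step 1: a ratio of determinants.* Introduce a second index $\bar v$ for each $v\notin U$. Let $A$ consist of the rows of $I-B$ outside $U$, and $T_1$ of the columns of $T$ outside $U$. Pad $\Lambda$ with zeros to a matrix $\Lambda_0$ on $V$. Since $\Sigma^{-1}=\Lambda_0+A^{\mathsf T}\Omega^{-1}A$, block inversion gives

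$$K:=\begin{pmatrix}\Lambda_0&A^{\mathsf T}\\A&-\Omega\end{pmatrix},\qquad K^{-1}=\begin{pmatrix}\Sigma&T_1\\T_1^{\mathsf T}&0\end{pmatrix}.$$

On $\mathbb D$, the matrices $K$ and $\Sigma$ move by at most $Cr$ in norm. For small $r$, all principal submatrices of $\Sigma$ therefore keep bounded inverses. So $h_W$ is holomorphic and bounded.

Let $J$ consist of all indices of $K$ outside $W$, including all barred ones. Schur complements give

$$h_W=\frac{\det K_{xJ,\,yJ}}{\det K_{JJ}},\qquad(K_{JJ}^{-1})_{\bar u\bar v}=-T_{Wu}^{\mathsf T}\Sigma_{WW}^{-1}T_{Wv},\tag{2}$$

as well as $\|K_{JJ}^{-1}\|\le C$. Define the polynomial in the active parameters

$$F=\det K_{xJ,\,yJ}\big/\det K_{JJ}(\theta^*).$$

The matrix $K_{JJ}$ moves by a matrix of bounded rank and norm, so $|F|\le C|h_W|$ on $\mathbb D$.

*Step 2: $F$ has a large coefficient.* Consider the monomial that is the product of the edge parameters of $\pi$. First let $p\ge1$. In $K_{xJ,yJ}$, the only possible nonzero entry of row $x$ that is not an active parameter, up to sign, is the $1$ at $(x,\bar x)$. The same holds for column $y$ and $(\bar y,y)$. A term of the determinant that produces our monomial must therefore use the entries $(x,\bar u_1)$ and $(\bar u_p,y)$. It must then use $(\bar u_1,\bar u_2),\dots,(\bar u_{p-1},\bar u_p)$ in turn. If $p=0$, the path is an undirected edge and the term uses $(x,y)$.

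The remaining indices are $J'=J\setminus\{\bar u_1,\dots,\bar u_p\}$, and $K_{J'J'}$ contains no active parameter. The coefficient is thus $\pm\det K_{J'J'}/\det K_{JJ}(\theta^*)$. Put $Q=\{u_1,\dots,u_p\}\subseteq W$. By Jacobi's identity and (2), its absolute value is

$$\det\big(T_{WQ}^{\mathsf T}\Sigma_{WW}^{-1}T_{WQ}\big)\ \ge\ \|\Sigma\|^{-p}(\det T_{QQ})^2\ \ge\ c,$$

evaluated at $\theta^*$. Here $\det T_{QQ}=1$ by acyclicity.

*Step 3: integration.* For complex vectors with the maximum norm,

$$\int_{|z|\le\kappa+1}\|\ell_0+z\ell_1\|^{-2s}\le C\,\|(\ell_0,\ell_1)\|^{-2s}.\tag{3}$$

To see this, keep only the coordinate $a+bz$ with the largest coefficient. If $|b|\le|a|/(2\kappa+2)$, then $|a+bz|\ge|a|/2$. Otherwise use that the integral of $|z-z_0|^{-2s}$ over the disc is bounded uniformly in $z_0$.

Each parameter of type (i) or (ii) occurs at most once in $K_{xJ,yJ}$, so $F$ is affine in it. Integrate these parameters one at a time using (3). At each stage the integrand is $\|\ell\|^{-2s}$, where $\ell$ lists the coefficients of $F$ with respect to the variables already integrated.

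A parameter $z=\Omega_{uv}$ of type (iii) occurs twice, so that $\ell=\ell_0+z\ell_1+z^2\ell_2$. The coefficient of $z^2$ in the determinant is minus the coefficient of $\Omega_{uu}\Omega_{vv}$. These two variances have already been integrated, so every nonzero entry of $\ell_2$ is, up to sign, an entry of $\ell$. Hence

$$\|(\ell_0+z\ell_1,\ \ell_2)\|\le C\|\ell\|.$$

The vector on the left is affine in $z$, so (3) applies again. After $m$ steps we obtain $\int_{\mathbb D}|F|^{-2s}\le C\|F\|^{-2s}$, where $\|F\|$ is the largest absolute coefficient. Steps 1 and 2 finish the proof. ■

**Proof of Lemma 5.** Choose rationals with $s<s_0<s_1<s_2<s'$. Let $Q=[-\frac12,\frac12]^m$, and let $Q'$ be the closed polydisc of radius $3/4$.

*Step 1: complex stability.* There are $\eta$ and $A'$ such that $\int_{Q'}|h+\psi|^{-2s_2}\le A'$ whenever the three displayed bounds hold. Otherwise take $h_i,\psi_i$ with $\sup|\psi_i|\to0$ and integrals tending to infinity. By Montel's theorem a subsequence of $h_i$ converges locally uniformly to some $h$. Fatou's lemma gives $\int|h|^{-2s'}\le A$, contradicting (T1). This choice of $\eta$ does not involve $D$.

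The numerators $f$ thus lie in the set $\mathcal P$ of real polynomials of degree at most $D$ with

$$\sup_{Q'}|f|\le D(A+1),\qquad\int_{Q'}|f|^{-2s_2}\le D^2A'.$$

This set is compact, again by Fatou's lemma. Write $E(f,\lambda)=\{t\in Q:|f(t)|\le\lambda\}$. The set in the lemma is contained in $E(f,D\lambda)$. By compactness, it suffices to show for each $f_0\in\mathcal P$ that

$$\mathrm{vol}\,E(f,\lambda)\le\lambda^s\quad\text{for all }(f,\lambda)\text{ near }(f_0,0)\text{ with }\lambda>0.\tag{4}$$

*Step 2: a semialgebraic substitute for volume.* Define $\nu(E)$ by induction on the dimension. In dimension zero it is $1$ for the point and $0$ for the empty set. In general, it is the supremum of $w\cdot\mathrm{length}(I)$ over $w\ge0$ and intervals $I$ such that all slices $E_{t_1}$ with $t_1\in I$ have $\nu(E_{t_1})\ge w$.

Fubini's theorem gives $\nu(E)\le\mathrm{vol}\,E$. In a semialgebraic family of subsets of $Q$, $\nu$ is a semialgebraic function of the parameters by (T3). The set $\{t_1:\nu(E_{t_1})\ge w\}$ then consists of boundedly many intervals, so its measure is at most $\min(1,C\nu(E)/w)$. For fixed $0<a<1$, integrating over $w$ gives

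$$\int\nu(E_{t_1})^a\,dt_1\le C\nu(E)^a.$$

By induction, $\mathrm{vol}\,E\le C\nu(E)^a$. In this step $C$ depends on $a$ and the family.

*Step 3: from complex to real.* Suppose (4) fails. Apply step 2 with $a>s/s_0$. It follows that $(f_0,0)$ is in the closure of the semialgebraic set

$$\{(f,\lambda):\lambda>0,\ \nu(E(f,\lambda))\ge\lambda^{s_0}\}.$$

Take an analytic curve $(f_u,\lambda(u))$ into this set, as in (T3), and extend it to complex $u$ near zero.

By (T1), the integral of $|f_u|^{-2s_1}$ over the polydisc of radius $2/3$ stays bounded for small complex $u$. Put $b=1-(s_1-s_0)<1$. Then $|f_u(t)|^{-2s_1}|u|^{-2b}$ is integrable near $Q\times\{0\}$ in $\mathbb C^{m+1}$. Since $s_1$ and $b$ are rational, (T2) applies to a product of integer powers of $f_u(t)$ and $u$. It shows that $|f_u(t)|^{-s_1}u^{-b}$ is integrable on $Q\times(0,u_0)$ for some $u_0>0$. But this integral is at least

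$$\int_0^{u_0}\lambda(u)^{s_0-s_1}u^{-b}\,du,$$

which diverges because $\lambda(u)=O(u)$. This proves (4). ■

**Proof of Lemma 6.** *Step 1: reduction to one certificate.* Let $x,y$ be the endpoints of $\pi$. By Lemma 2, on $\mathcal E$ all certificates for this pair belong to a list of size at most $C_k$ that depends only on $\mathcal G$. Fix one whose base contains the interior of $\pi$, and condition on all inactive parameters.

We treat a layered certificate first. If it is accepted and $\mathcal E$ holds, then the quantities computed from $\Sigma$ satisfy

$$|\mathrm{Cov}(r(u|P_u),r(v|P_v))|\le2\lambda\quad(u\in D_x,\ v\in D_y),\qquad\|(I-|H|)^{-1}\|\le3\kappa.\tag{5}$$

Let $\Theta$ be the set of active parameter values in the support that satisfy (5). Their joint density is at most $\phi^m$, so it suffices to show $\mathrm{vol}\,\Theta\le C_k\lambda^s$. Cover $[-\kappa,\kappa]^m$ by a constant number of cubes of side $r/2$. Consider a cube that meets $\Theta$, and centre $\mathbb D$ at a point $\theta^*$ of the intersection.

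*Step 2: a distant layer.* Let $\rho$ be a constant chosen in step 5, and take $k>(d+1)^\rho$. The layers are disjoint, so some $Y=Y_j$ with $1\le j\le k$ has no node within distance $\rho$ of $x$. It may be empty. Put $W=Y_0\cup\dots\cup Y_j$, which contains the nodes of $\pi$, and restrict $D_x,D_y$ to $W\setminus Y$.

*Step 3: an exact identity.* Let $M$ be the matrix on $W$ whose row $v$ is the coefficient vector of $r(v|P_v)$ for $v\notin Y$, and the unit vector $e_v$ for $v\in Y$. No $P_v$ contains $x$ or $y$, so $Me_x=e_x$ and $Me_y=e_y$. Put

$$\Gamma=M\Sigma_{WW}M^{\mathsf T},\qquad\alpha=\Gamma^{-1}e_x.$$

Then $\alpha_y=(\Sigma_{WW}^{-1})_{xy}=h_W$. Solving the rows $D_y$ of $\Gamma\alpha=e_x$ for $\alpha_{D_y}$ gives

$$h_W+\psi=-e_y^{\mathsf T}\Gamma_{D_yD_y}^{-1}\Gamma_{D_yD_x}\alpha_{D_x},\qquad\psi:=e_y^{\mathsf T}\Gamma_{D_yD_y}^{-1}\Gamma_{D_yY}\,\alpha_Y.\tag{6}$$

The entries of $\Gamma_{D_yD_x}$ are among the covariances in (5).

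*Step 4: bounds that do not depend on $k$.* The entries of $M$ are bounded and vanish beyond distance $R$, so $\|M\|\le C$. At $\theta^*$, acyclicity and (5) give $\|M^{-1}\|\le3\kappa$. Hence $\Gamma(\theta^*)$ is positive definite with eigenvalues in $[1/C,C]$, and so is its block on $D_y$.

On $\mathbb D$ each entry of $M$ moves by at most $Cr$. Each row and column has boundedly many nonzero entries, so $M$ and $\Gamma$ move by at most $Cr$ in norm. Fix $r$ small enough, independently of $k$ and $\rho$. Then $\Gamma$, $\Gamma^{-1}$ and $\Gamma_{D_yD_y}^{-1}$ are holomorphic and bounded by $C$ throughout $\mathbb D$.

The matrices $M$, $M^{\mathsf T}$ and $\Sigma_{WW}$ are local throughout $\mathbb D$, and hence so is $\Gamma^{-1}$. By (1) and the choice of $Y$,

$$|\psi|\le C\|\alpha_Y\|_2\le Ce^{-c\rho}\quad\text{on }\mathbb D.\tag{7}$$

*Step 5: conclusion.* Rescale $\mathbb D$ to the unit polydisc and put $s'=(1+s)/2$. Lemma 4 supplies the bound $A$ for Lemma 5, independently of $k$. Take the smallest resulting $\eta$ over $m\le4d+4$. Choose an integer $\rho$ for which (7) is at most $\eta$. This fixes $k$.

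It remains to check the form of $h_W+\psi$. Apply Cramer's rule to $K$, dividing numerator and denominator by $\det K(\theta^*)$. This writes each entry of $\Sigma$ as a ratio of real polynomials of degree at most $2m$, with a denominator bounded above and below in modulus on $\mathbb D$. The function $h_W+\psi$ arises from these entries by at most $C_k$ arithmetic operations. The only divisions are by the determinants of $\Sigma_{P_vP_v}$, $\Gamma$ and $\Gamma_{D_yD_y}$, whose moduli lie in $[1/C_k,C_k]$. So it has the form required in Lemma 5, with $D\le C_k$.

By (5) and (6), $|h_W+\psi|\le C_k\lambda$ at every point of $\Theta$ in our cube. Lemma 5 bounds the volume of these points by $C_k\lambda^s$. For a plain certificate, acceptance on $\mathcal E$ gives $|h_W|\le2\lambda$, and the same argument applies with $\psi=0$. Summing over cubes and certificates proves the lemma. ■

**Proof of Theorem 1.** Take $s=1-2\varepsilon$ and the depth from Lemma 6. On $\mathcal E$, condition (a) of Definition 3 holds at every pair by Lemma 3. There are at most $Cn$ short collider paths. By Lemma 6, the expected number of pairs at which the table is incorrect is therefore at most

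$$Cn\lambda^s+n^2\Pr(\mathcal E\text{ fails})\le Cn\lambda^s+1/N.$$

Lemma 1 and Markov's inequality give both error bounds.

On $\mathcal E$, each pair has boundedly many certificates, each of bounded size. The table thus takes $O(n^2)$ operations. By (a), the estimated skeleton is a subgraph of the true one, so Algorithm 1 processes only $O(n)$ triples. ■

**Proof of Theorem 2.** Let $\mathcal G_0$ be $1\to3\leftarrow2$. Let $\mathcal G_1$ have arcs $1\to3$, $1\to2$ and $3\to2$. With unit coefficients and unit noise variances, $\mathcal G_0$ gives a covariance matrix $\Sigma_0$. The same matrix arises in $\mathcal G_1$ from

$$X_1=\epsilon_1,\qquad X_3=X_1+\epsilon_3,\qquad X_2=\tfrac12X_3-\tfrac12X_1+\epsilon_2,$$

with noise variances $1$, $2$ and $1/2$, in the order displayed. Draw the parameters of each graph uniformly from a small box around these values, and let $\mu_0,\mu_1$ be the resulting laws of $\Sigma$.

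The two parametrizations are diffeomorphisms onto their models. Hence $\mu_1$ has density at least $c$ on a neighbourhood of $\Sigma_0$. Take the box for $\mathcal G_0$ so small that the support of $\mu_0$ lies well inside this neighbourhood. Under $\mu_0$ we have $\Sigma_{12}=0$, and the other five entries have a bounded joint density.

Let $\mu'$ arise from $\mu_0$ by drawing $\Sigma_{12}$ uniformly from $[0,a]$, where $a=c'/\sqrt N$. Its density is at most $C/a$, so $\mu_1\ge ca\,\mu'$. For fixed $\Sigma$, this change moves the law of the $N$ samples by at most $CNa^2$ in Kullback–Leibler divergence. For small $c'$, Pinsker's inequality shows that the sample distributions under $\mu_0$ and $\mu'$ are within total variation $1/2$. The sample densities $p_0,p_1$ under $\mu_0,\mu_1$ therefore satisfy $\int\min(p_0,p_1)\ge ca/2$. If a fair coin chooses the graph, every test errs on the adjacency of $1$ and $2$ with probability at least $c/\sqrt N$.

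Now take $\lfloor n/3\rfloor$ independent blocks of this kind, each with its own coin, and leave any other nodes isolated. Every outcome of the coins is a regular model. The posterior of the coins factorizes over the blocks. Averaged over the coins, any estimator thus makes at least $\lfloor n/3\rfloor c/\sqrt N$ errors in expectation, and succeeds with probability at most $(1-c/\sqrt N)^{\lfloor n/3\rfloor}$. Each bound holds for at least one outcome. ■

**Proof of Proposition 7.** All edges are bi-directed. Take an edge $x\leftrightarrow y$ and two chains $x,a_1,\dots,a_L$ and $y,b_1,\dots,b_L$. At each level $l$, add 250 *rung* nodes adjacent to $a_l$ and $b_l$. Put $\zeta=10^{-4}$. Draw the parameters from fixed small intervals such that:

- chain correlations lie in $[-0.25,-0.2]$;
- rung correlations lie in $[-2\zeta,-\zeta]$;
- the correlation $\omega$ of $x$ and $y$ lies in $(0,(0.2\zeta)^2)$.

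Standardize the variables. The absolute off-diagonal row sums are at most $0.6$. So the model is regular, and all conditional variances lie in $[0.4,1]$.

Let $Z$ contain all $a_l,b_l$ and some rungs. Weight each edge by its absolute correlation, omitting $x\leftrightarrow y$. Let $w_Z(u,v)$ be the total weight of the walks from $u$ to $v$ with interior in $Z$. The Neumann series gives

$$\mathrm{Cov}(X_x,X_y|X_Z)=\omega-w_Z(x,y).$$

Adding a rung $v$ increases $w_Z(x,y)$ by

$$\Delta_Z(v)=w_Z(x,v)\,w_Z(y,v)\big/\mathrm{Var}(X_v|X_Z),$$

which is nondecreasing in $Z$. Let $v'\notin Z$ be a rung one level beyond $v$. Replacing the last edge of a walk by a chain edge and a rung edge gives $w_Z(x,v')\ge0.1\,w_Z(x,v)$, and likewise for $y$. Thus $\Delta_Z(v')\ge\Delta_Z(v)/250$. Adding the whole next level gains at least as much as adding $v$.

Start without rungs, where $w_Z(x,y)=0$. Go through the rungs level by level, skipping a rung exactly when it would make $w_Z(x,y)>\omega$. Some rung is skipped, by the upper bound on $\omega$. The last skipped rung $v$ lies at level $L$. Otherwise the whole next level would have been added, and this would exceed $\omega$. The final set therefore has

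$$0\le\omega-w_Z(x,y)\le\Delta_Z(v)\le C\,(0.6)^{L}.$$

Since $n=252L+2$, the partial correlation of $x$ and $y$ given $Z$ is at most $Ce^{-cn}$.

Suppose FCI removes no true edge. Nonadjacent nodes are uncorrelated, so its first stage finds the true skeleton and orients all unshielded triples as colliders. The graph is connected, so Possible-D-SEP contains $Z$. The second stage then removes $x\leftrightarrow y$, a contradiction. ■
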